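\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algpseudocode}

\def\abf{{\bf a}}
\def\vbf{{\bf v}}
\def\Thetabf{\boldsymbol\Theta}
\def\Ac{{\cal A}}
\def\Fc{{\cal F}}
\def\nn{\nonumber}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Residential Energy Storage Management: A Corrected Look-Ahead Bound with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the guarantee stated by Li and Dong for their real-time storage control algorithm, which bounds its average cost against a $T$-slot look-ahead policy for arbitrary inputs. We show that the guarantee is false as stated. With constant load, constant price and a quadratic usage cost, the algorithm can cycle the battery forever, and the gap does not vanish as the capacity grows. We correct the per-slot objective and prove the bound for the corrected algorithm by summing a single one-slot inequality. The proof needs no multi-slot drift and no equivalent optimization problems, and it replaces the factor $T$ in the leading term by a factor at most $\min\{T,1+T/2\}$. The finite-horizon inequality is recovered in its original form under two conditions: the look-ahead policy changes the battery level by the prescribed amount in every frame, and the usage queue starts at its upper bound. Examples show that neither condition can simply be dropped. The asymptotic bound needs neither. For nonnegative prices and the original parameter range, it holds against the look-ahead policy that carries its own battery level from frame to frame and breaks ties toward the lowest final level.
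\end{abstract}

\begin{IEEEkeywords}
Energy storage, real-time control, Lyapunov optimization, look-ahead policy, counterexample
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
A home battery lets a customer buy energy when it is cheap, keep surplus renewable generation, and sell to the grid when the price is high. These gains must be weighed against conversion losses and battery wear. Since load, generation and prices are hard to predict, a controller should come with a guarantee that holds for every input sequence.

Li and Dong \cite{LD} proposed such a controller for a system with both buying and selling. Their main result \cite[Theorem~1]{LD} says that its average cost exceeds that of a $T$-slot look-ahead policy by at most $GT/V$ plus boundary terms. Here $G$ depends on the charging and discharging rates, and the weight $V$ may grow with the battery capacity.

Our aim is a simpler proof of this result. The statement as printed, however, is false, so it cannot be proved unchanged. In this paper, we give a counterexample, correct the statement, and prove the corrected statement by a short direct argument.

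\subsection{Related Works}
The $T$-slot look-ahead benchmark is due to Neely \cite{NeelyUniversal}, \cite[Sec.~4.9]{NeelyBook}, whose analysis is the closest earlier proof. It bounds the Lyapunov drift over a whole frame in terms of the queues at the start of the frame. Convex functions of time averages are handled there by auxiliary variables and Jensen's inequality. Li and Dong follow this approach in \cite{LDJSAC} and \cite{LD}. Keeping a battery within its limits by means of a shifted queue is an idea found in \cite{Urgaonkar,Huang,Qin}, and our feasibility proof uses it.

In online learning, Jenatton \emph{et al.} \cite{Jenatton} bound the regret of a dual method by the cumulative residuals of the comparison sequence. Braverman \emph{et al.} \cite{Braverman} obtain a bound of this kind by summation by parts and apply it to budgets balanced over windows. The cross term in our potential function is that summation by parts, written one slot at a time. Asgari and Neely \cite{Asgari} study adversarial storage control against a different benchmark, namely fixed policies. We know of no earlier correction of \cite[Theorem~1]{LD}.

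\subsection{Contributions}
We show that the algorithm of \cite{LD} violates both the finite-horizon and the asymptotic form of its guarantee (Proposition~\ref{prop:counter}). We replace its per-slot objective by the exact linear term of the drift. With nonnegative prices, the corrected algorithm is feasible for the same design parameters as in \cite{LD} (Proposition~\ref{prop:feas}).

For the corrected algorithm, we prove the look-ahead bound against every schedule that makes the prescribed change of battery level in each frame (Theorem~\ref{thm:main}). The inputs, efficiencies and entry costs are arbitrary, and the leading constant is smaller than the stated one for $T\ge3$. The original boundary terms are recovered when the usage queue starts at its upper bound. We then remove the per-frame condition, for a look-ahead policy that breaks ties toward the lowest final level, at the price of a term that vanishes with the horizon (Theorem~\ref{thm:free}).

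The main proof consists of one identity and one tangent line. It runs a second copy of the queues on the look-ahead schedule and subtracts the inner product of the two copies from the Lyapunov function. This removes the multi-slot drift, the auxiliary problems with their equivalence proofs, and the case analysis of the control rule. The underlying principle remains Neely's drift-plus-penalty comparison.

\subsection{Organization and Notations}
Sections~\ref{sec:model} and~\ref{sec:problem} give the model and the statement of \cite{LD}. Section~\ref{sec:alg} presents the corrected algorithm, and Section~\ref{sec:perf} its performance. Section~\ref{sec:counter} contains the counterexamples, and Section~\ref{sec:concl} concludes. All proofs are in the appendices. The main one is Appendix~\ref{app:main}.

\emph{Notations}: We keep the symbols of \cite{LD} where possible. We write $[x]^+=\max\{x,0\}$ and $[x]_-=\min\{x,0\}$. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

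\section{System Model}\label{sec:model}
We use the model of \cite{LD} over slots $t=0,\ldots,T_o-1$. An action is a nonnegative vector $\abf=[E,Q,F_d,F_s,S_c,S_s]$.

\subsubsection{Renewable generator}
In slot $t$, the load is $W_t\ge0$ and the generation is $S_t\ge0$. The amount $S_{w,t}=\min\{W_t,S_t\}$ serves the load. Of the surplus, $S_c$ is stored and $S_s$ is sold.

\subsubsection{Conventional grid}
The customer buys $E$ at price $P_{b,t}$ and stores the part $Q$. Sales earn the price $P_{s,t}$. We assume $0\le P_s^{\min}\le P_{s,t}<P_{b,t}\le P_b^{\max}$.

\subsubsection{Battery storage}
The battery supplies $F_d$ to the load and $F_s$ to the grid. The set $\Ac_t$ of available actions is defined by
\begin{align}
&S_c+S_s\le S_t-S_{w,t},\quad F_s+S_s\le U_{\max},\quad Q\le E,\nn\\
&Q+S_c\le R_{\max},\quad F_d+F_s\le D_{\max},\nn\\
&(Q+S_c)(F_d+F_s)=0,\quad W_t=E-Q+S_{w,t}+F_d.\label{eq:actions}
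\end{align}
With efficiencies $\eta_c,\eta_d\in(0,1]$, the level evolves as $B_{t+1}=B_t+b(\abf_t)$, where
\begin{equation}
b(\abf)\triangleq\eta_c(Q+S_c)-(F_d+F_s)/\eta_d .
\end{equation}
Thus $|b(\abf)|\le\Gamma\triangleq\max\{\eta_cR_{\max},D_{\max}/\eta_d\}$. The capacity constraint, which is not part of $\Ac_t$, is
\begin{equation}\label{eq:cap}
B_{\min}\le B_t\le B_{\max}.
\end{equation}

The entry cost $x_e(\abf)$ equals $C_{\rm rc}\ge0$ if $b(\abf)>0$, equals $C_{\rm dc}\ge0$ if $b(\abf)<0$, and is zero if the battery is idle. The cost of slot $t$ is
\begin{equation}
c_t(\abf)\triangleq EP_{b,t}-(F_s+S_s)P_{s,t}+x_e(\abf).
\end{equation}
Wear is charged through a usage cost $C(\cdot)$, which is convex, non-decreasing and differentiable on $[0,\Gamma]$, with $C'(\Gamma)<\infty$.

\section{Problem Formulation}\label{sec:problem}
Let $\overline{x_u}\triangleq\frac1{T_o}\sum_t|b(\abf_t)|$. The control problem is
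\begin{align*}
\textrm{\bf P1:}\quad\min\ \ &\frac1{T_o}\sum_{t=0}^{T_o-1}c_t(\abf_t)+C(\overline{x_u})\\
\textrm{s.t.}\ \ &\abf_t\in\Ac_t\ \textrm{and}\ \eqref{eq:cap}.
\end{align*}
We write $u^*(V)$ for the objective value attained by the algorithm under discussion. The designer chooses a target $\Delta_a$ for $B_{T_o}-B_0$, and we put $\delta\triangleq\Delta_a/T_o$.

\subsection{Look-Ahead Benchmarks}
Let $T_o=MT$, and let $\Fc_m=\{mT,\ldots,(m+1)T-1\}$ be frame $m$, for $0\le m<M$. A \emph{schedule} is any sequence $\tilde\abf_t\in\Ac_t$, possibly chosen with knowledge of the future. Its mean usage and its cost in frame $m$ are
\begin{equation}\label{eq:framecost}
y_m\triangleq\frac1T\sum_{t\in\Fc_m}|b(\tilde\abf_t)|,\quad
\tilde u_m\triangleq\frac1T\sum_{t\in\Fc_m}c_t(\tilde\abf_t)+C(y_m).
\end{equation}
The schedule is \emph{balanced} if
\begin{equation}\label{eq:balance}
\sum_{t\in\Fc_m}b(\tilde\abf_t)=T\delta\quad\textrm{for every }m.
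\end{equation}

In \cite{LD}, the benchmark $u_m^{\rm opt}$ is the optimal value of {\bf P1} on frame $m$, with the starting level left unspecified. We call a look-ahead policy \emph{free} if it solves {\bf P1} on each frame, starting from the level at which it ended the previous one. The proof in \cite{LD} compares only with balanced schedules and asserts that this loses nothing. We treat the two benchmarks separately.

\subsection{Virtual Queues}
As in \cite{LD}, let $\gamma_t\in[0,\Gamma]$ be an auxiliary variable. The queues $\Thetabf_t=[Z_t,H_t]$ obey
\begin{align}
\Thetabf_{t+1}&=\Thetabf_t+\vbf(\abf_t,\gamma_t),\label{eq:queues}\\
\vbf(\abf,\gamma)&\triangleq\big[\,b(\abf)-\delta,\ \gamma-|b(\abf)|\,\big].\nn
\end{align}
We set $Z_0=B_0-A_o$ for a shift $A_o$, so that $Z_t=B_t-A_t$ with $A_t\triangleq A_o+t\delta$. Let $L(\Thetabf)\triangleq\frac12\|\Thetabf\|^2$ and
\[
G\triangleq\tfrac12\max\{(\eta_cR_{\max}-\delta)^2,(D_{\max}/\eta_d+\delta)^2\}+\tfrac12\Gamma^2 .
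\]
Since $-D_{\max}/\eta_d\le b(\abf)\le\eta_cR_{\max}$, and both $\gamma$ and $|b(\abf)|$ lie in $[0,\Gamma]$, we always have
\begin{equation}\label{eq:step}
\|\vbf(\abf,\gamma)\|^2\le2G.
\end{equation}
The design parameters of \cite{LD} are $V\in(0,V_{\max}]$ and $A_o$, where
\begin{align}
V_{\max}&=\frac{B_{\max}-B_{\min}-\eta_cR_{\max}-\frac{D_{\max}+2\Gamma}{\eta_d}-|\Delta_a|}
{P_b^{\max}+C'(\Gamma)/\eta_d+[C'(\Gamma)/\eta_d-P_s^{\min}]^+},\label{eq:Vmax}\\
A_o&=B_{\min}+K+\delta-[\Delta_a]_-,\label{eq:Ao}\\
K&\triangleq VP_b^{\max}+(VC'(\Gamma)+\Gamma+D_{\max})/\eta_d.\nn
\end{align}

\subsection{The Stated Guarantee}
The algorithm of \cite{LD}, which we call \emph{Algorithm LD}, starts from $Z_0=H_0=0$. In each slot it chooses $\gamma_t$ to minimize $H_t\gamma+VC(\gamma)$ over $[0,\Gamma]$. It chooses $\abf_t$ to minimize over $\Ac_t$ the function
\begin{align}
J_t^{\rm LD}(\abf)\triangleq{}&E(Z_t-g_t+VP_{b,t})+S_c(Z_t-g_t)\nn\\
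&-F_s(Z_t-|g_t|+VP_{s,t})\nn\\
&-S_sVP_{s,t}+Vx_e(\abf),\label{eq:JLD}
\end{align}
where $g_t=\eta_cH_t$ if $H_t\ge0$, and $g_t=H_t/\eta_d$ otherwise. Theorem~1 of \cite{LD} asserts that, for all inputs and all $M,T$,
\begin{align}
u^*(V)-\frac1M\sum_mu_m^{\rm opt}\le{}&\frac{GT}V+\frac{L(\Thetabf_0)-L(\Thetabf_{T_o})}{VT_o}\nn\\
&+\frac{C'(\Gamma)(H_0-H_{T_o})}{T_o},\label{eq:LD}
\end{align}
and that the limiting gap as $T_o\to\infty$ is at most $GT/V$.

\section{Real-Time Bidirectional Control Algorithm}\label{sec:alg}
\subsection{The Corrected Control Rule}
Let $p_t(\abf,\gamma)\triangleq c_t(\abf)+C(\gamma)$. We use the standard drift-plus-penalty rule \cite{NeelyBook}:
\begin{equation}\label{eq:rule}
(\abf_t,\gamma_t)\in\mathop{\arg\min}_{\abf\in\Ac_t,\ \gamma\in[0,\Gamma]}
Vp_t(\abf,\gamma)+\langle\Thetabf_t,\vbf(\abf,\gamma)\rangle .
\end{equation}
A minimizer exists, since the objective is lower semicontinuous on a compact set. The rule separates. The choice of $\gamma_t$ is that of Algorithm LD, while $\abf_t$ minimizes
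\begin{equation}\label{eq:J}
J_t(\abf)\triangleq Vc_t(\abf)+Z_tb(\abf)-H_t|b(\abf)|
\end{equation}
in place of \eqref{eq:JLD}. To find $\abf_t$, it suffices to compare the best idle action with the solutions of two three-variable linear programs, one for charging and one for discharging. Algorithm~\ref{alg} summarizes the procedure.

\begin{algorithm}[t]
\caption{Corrected real-time control algorithm}\label{alg}
Choose $V>0$ and $H_0\in[0,\Gamma]$. Set $Z_0=B_0-A_o$ with $A_o$ in \eqref{eq:Ao}. In slot $t$:
\begin{algorithmic}[1]
\State Observe $W_t,S_t,P_{b,t},P_{s,t}$.
\State Take any $\gamma_t\in[0,\Gamma]$ minimizing $H_t\gamma+VC(\gamma)$.
\State Apply any $\abf_t\in\Ac_t$ minimizing $J_t(\abf)$.
\State Update $\Thetabf_t$ by \eqref{eq:queues}.
\end{algorithmic}
\end{algorithm}

\subsection{Feasibility for {\bf P1}}
\begin{lemma}\label{lem:H}
Under Algorithm~\ref{alg} or Algorithm LD, we have $-VC'(\Gamma)-\Gamma\le H_t\le\Gamma$ for all $t$.
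\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:H}.
\end{IEEEproof}

\begin{proposition}\label{prop:feas}
Let $0<V\le V_{\max}$ and $B_0\in[B_{\min},B_{\max}]$. For all inputs, Algorithm~\ref{alg} satisfies \eqref{eq:cap} for $0\le t\le T_o$. It never buys energy and sells stored energy in the same slot.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:feas}.
\end{IEEEproof}

\section{Performance Analysis}\label{sec:perf}
Define $\kappa_T\triangleq1+\frac2T\lfloor T^2/4\rfloor$. Then $\kappa_1=1$ and $\kappa_T\le1+T/2$, so $\kappa_T\le T$, with strict inequality for $T\ge3$.

\begin{theorem}\label{thm:main}
For all inputs, all $M,T\in\mathbb N^+$ with $T_o=MT$, and every balanced schedule, Algorithm~\ref{alg} satisfies
\begin{align}
u^*(V)-\frac1M\sum_m\tilde u_m\le{}&\frac{G\kappa_T}V+\frac{L(\Thetabf_0)-L(\Thetabf_{T_o})}{VT_o}\nn\\
&+\frac{C'(\overline{x_u})(H_0-H_{T_o})}{T_o}.\label{eq:main}
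\end{align}
In particular:
\begin{enumerate}
\item If $H_{T_o}\le H_0$, which always holds when $H_0=\Gamma$, then \eqref{eq:LD} holds with $\tilde u_m$ as the benchmark.
\item If $T_o\to\infty$ with the other parameters fixed, then $G\to\Gamma^2$ and
\begin{equation}\label{eq:asym}
\limsup_{T_o\to\infty}\Big(u^*(V)-\frac1M\sum_m\tilde u_m\Big)\le\frac{\Gamma^2\kappa_T}V.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The schedule in Theorem~\ref{thm:main} need not respect \eqref{eq:cap}. The theorem therefore covers the best balanced look-ahead policy for any capacity and any starting level. The next result covers the free policy, whose frames need not be balanced.

\begin{theorem}\label{thm:free}
Let $0<V\le V_{\max}$ and $B_0\in[B_{\min},B_{\max}]$. Let $\tilde u_m$ be the frame costs of the free look-ahead policy, started at any level in $[B_{\min},B_{\max}]$. Suppose that it breaks ties toward the lowest final level, or that $C(\cdot)$ is strictly increasing. Then Algorithm~\ref{alg} satisfies \eqref{eq:main} with
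\[
\frac{2(B_{\max}-B_{\min})^2}{VT_o}
\]
added to the right-hand side. Hence \eqref{eq:asym} holds for this benchmark as well.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:free}.
\end{IEEEproof}

For a lossless battery, the same argument gives a weaker guarantee for the uncorrected algorithm.

\begin{proposition}\label{prop:LD}
If $\eta_c=\eta_d=1$, then for all inputs and every balanced schedule, Algorithm LD satisfies \eqref{eq:main} with $2D_{\max}(C'(\Gamma)+\Gamma/V)$ added to the right-hand side.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:LD}.
\end{IEEEproof}

\section{Counterexamples}\label{sec:counter}
Theorem~\ref{thm:main} differs from \eqref{eq:LD} in the control rule, in the benchmark, and in the last term. Each difference answers a counterexample.

\begin{proposition}\label{prop:counter}
There are instances with $V=V_{\max}$, $\Delta_a=0$, $Z_0=0$ and $G=1$ having the following properties.
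\begin{enumerate}
\item For any $T$ and any odd integer $V>2T$, Algorithm LD has
\[
\liminf_{T_o\to\infty}\Big(u^*(V)-\frac1M\sum_mu_m^{\rm opt}\Big)\ge\frac12>\frac{GT}V,
\]
and \eqref{eq:LD} fails for all large $T_o$. This holds for every look-ahead benchmark that is allowed to leave the battery idle.
\item For any $T$, with $T_o=V=3T$ and any $H_0\in[0,\Gamma]$, no controller satisfies \eqref{eq:LD} against the free look-ahead policy started at $B_0$.
\item With $H_0=0$, $T=1$ and $T_o=2$, Algorithm~\ref{alg} violates \eqref{eq:LD} against the balanced benchmark.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:counter}.
\end{IEEEproof}

\emph{Remarks:} The three parts correspond to three steps in the proof of \cite[Theorem~1]{LD}. First, that proof substitutes the look-ahead actions into the linear term of the drift. This is justified for a minimizer of \eqref{eq:J}, but Algorithm LD minimizes \eqref{eq:JLD}. When $H_t<0$, the latter rewards the wear caused by discharging to the load, whereas \eqref{eq:J} charges for it. Second, imposing \eqref{eq:balance} can raise the benchmark cost, because the free policy may spend its initial charge. Third, $C'(\overline{x_u})$ is replaced by $C'(\Gamma)$ while multiplying a quantity that may be negative.

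\section{Conclusion}\label{sec:concl}
In this work, we showed that the look-ahead guarantee of \cite{LD} fails for the algorithm given there. With the exact drift-plus-penalty rule and the same design parameters, a bound of the stated form holds against balanced schedules and follows from one telescoping sum. Its asymptotic version extends to the free look-ahead policy under a tie-breaking condition, which is unnecessary for strictly increasing usage costs.

\appendices
\section{Proof of Lemma~\ref{lem:H}}\label{app:H}
Both bounds hold at $t=0$, and $|H_{t+1}-H_t|\le\Gamma$. If $H_t>0$, then $H_t\gamma+VC(\gamma)$ is strictly increasing, so $\gamma_t=0$ and $H_{t+1}\le H_t$. If $H_t<-VC'(\Gamma)$, it is strictly decreasing, so $\gamma_t=\Gamma$ and $H_{t+1}\ge H_t$. The bounds follow by induction. \hfill\IEEEQED

\section{Proof of Proposition~\ref{prop:feas}}\label{app:feas}
For $0\le t<T_o$, the number $(t+1)\delta-[\Delta_a]_-$ lies in $[0,|\Delta_a|]$. So \eqref{eq:Vmax} and \eqref{eq:Ao} give
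\begin{align}
B_{\min}+K\le A_t&\le B_{\min}+K+|\Delta_a|\nn\\
&\le B_{\max}-\Gamma-\eta_cR_{\max}.\label{eq:Arange}
\end{align}
Let $b_t=b(\abf_t)$. Compare $\abf_t$ with the idle action $\abf^0=[W_t-S_{w,t},0,0,0,0,S_{s,t}]\in\Ac_t$, for which $J_t(\abf_t)\le J_t(\abf^0)=Vc_t(\abf^0)$.

If $b_t>0$, then $c_t(\abf_t)\ge c_t(\abf^0)$, and so $Z_t\le H_t\le\Gamma$. Hence
\[
B_t<B_{t+1}\le A_t+\Gamma+\eta_cR_{\max}\le B_{\max}.
\]

If $b_t<0$, then $c_t(\abf_t)\ge c_t(\abf^0)-P_b^{\max}|b_t|$, and so $Z_t+H_t\ge-VP_b^{\max}$. Since $H_t\le\Gamma$,
\begin{align*}
B_t>B_{t+1}&\ge A_t-VP_b^{\max}-\Gamma-D_{\max}/\eta_d\\
&\ge A_t-K\ge B_{\min}.
\end{align*}
If $b_t=0$, the level is unchanged. Induction gives \eqref{eq:cap}.

Finally, suppose $E_t>0$ and $F_{s,t}>0$. Then $Q_t=0$. Moving a small amount $\epsilon$ from $F_s$ to $F_d$, and reducing $E$ by $\epsilon$, preserves \eqref{eq:actions} and $b_t$. It lowers $c_t$ by $\epsilon(P_{b,t}-P_{s,t})>0$, contradicting minimality. \hfill\IEEEQED

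\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Write $p_t,\vbf_t$ for the values of $p_t(\cdot,\cdot)$ and $\vbf(\cdot,\cdot)$ at $(\abf_t,\gamma_t)$. For $t\in\Fc_m$, write $\tilde p_t,\tilde\vbf_t$ for their values at $(\tilde\abf_t,y_m)$. Run a second copy of the queues on the schedule:
\[
\tilde\Thetabf_0={\bf 0},\qquad\tilde\Thetabf_{t+1}=\tilde\Thetabf_t+\tilde\vbf_t .
\]
By \eqref{eq:framecost} and \eqref{eq:balance}, $\tilde\vbf_t$ sums to zero over each frame. So $\tilde\Thetabf_t={\bf 0}$ whenever $T$ divides $t$, and \eqref{eq:step} gives
\begin{equation}\label{eq:shadow}
\|\tilde\Thetabf_t\|\le\sqrt{2G}\,d_t,
\end{equation}
where $d_t$ is the distance from $t$ to the nearest multiple of $T$.

Let $\Phi_t\triangleq L(\Thetabf_t)-\langle\Thetabf_t,\tilde\Thetabf_t\rangle$. Expanding,
\begin{align}
\Phi_{t+1}-\Phi_t&=\langle\Thetabf_t,\vbf_t-\tilde\vbf_t\rangle+\tfrac12\|\vbf_t\|^2-\langle\vbf_t,\tilde\Thetabf_{t+1}\rangle\nn\\
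&\le V(\tilde p_t-p_t)+G+2Gd_{t+1}.\label{eq:oneslot}
\end{align}
The three terms are bounded by \eqref{eq:rule}, \eqref{eq:step} and Cauchy--Schwarz with \eqref{eq:shadow}, respectively.

Now sum over $t$. We have $\Phi_t=L(\Thetabf_t)$ at $t=0$ and $t=T_o$. Also $\sum_t\tilde p_t=T\sum_m\tilde u_m$ and $\sum_td_{t+1}=M\lfloor T^2/4\rfloor$. Dividing by $VT_o$ gives
\[
\frac1{T_o}\sum_tp_t-\frac1M\sum_m\tilde u_m\le\frac{G\kappa_T}V+\frac{L(\Thetabf_0)-L(\Thetabf_{T_o})}{VT_o}.
\]
By convexity, $C(\gamma_t)\ge C(\overline{x_u})+C'(\overline{x_u})(\gamma_t-\overline{x_u})$. By \eqref{eq:queues}, $\sum_t(\gamma_t-\overline{x_u})=H_{T_o}-H_0$. Therefore
\[
\frac1{T_o}\sum_tp_t\ge u^*(V)+\frac{C'(\overline{x_u})(H_{T_o}-H_0)}{T_o},
\]
and \eqref{eq:main} follows.

Part 1) follows from $\kappa_T\le T$, $C'(\overline{x_u})\le C'(\Gamma)$ and $H_{T_o}\le\Gamma$ (Lemma~\ref{lem:H}). For part 2), put $h=VC'(\overline{x_u})\in[0,VC'(\Gamma)]$. The last two terms of \eqref{eq:main} add up to
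\[
\frac{Z_0^2+(H_0+h)^2-Z_{T_o}^2-(H_{T_o}+h)^2}{2VT_o},
\]
which is at most $(Z_0^2+(H_0+h)^2)/(2VT_o)\to0$. Since $\delta\to0$, we also have $G\to\Gamma^2$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}
Let $n_m=\sum_{t\in\Fc_m}b(\tilde\abf_t)$, $e_m=n_m-T\delta$ and $s_m=mT+\lfloor T/2\rfloor$. Repeat Appendix~\ref{app:main}, but subtract $[e_m,0]$ from the update of $\tilde\Thetabf$ in slot $s_m$. Then $\tilde\Thetabf_t$ again vanishes at multiples of $T$. Each $t$ is joined to a nearest multiple of $T$ by unmodified steps, so \eqref{eq:shadow} still holds. The only change in \eqref{eq:oneslot} is an extra term $Z_{s_m}e_m$ in slot $s_m$. Thus \eqref{eq:main} holds with $\frac1{VT_o}\sum_mZ_{s_m}e_m$ added.

We claim that $n_m\le0$. Suppose not, and consider the last charging slot of frame $m$. All later levels in the frame are at least the final level, which exceeds the starting level and hence $B_{\min}$. We can therefore reduce the charge in that slot slightly, lowering $Q$, $S_c$ and $E$ accordingly, without violating \eqref{eq:actions} or \eqref{eq:cap}. This does not increase $c_t$, and it strictly lowers both $y_m$ and the final level. That contradicts the tie-breaking rule, or optimality if $C(\cdot)$ is strictly increasing.

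Put $\beta=B_{\max}-B_{\min}$. By the claim, $\sum_m|n_m|$ is the total drop in the policy's level, which is at most $\beta$. By \eqref{eq:Arange} and Proposition~\ref{prop:feas}, $|\Delta_a|\le\beta$ and $|Z_t|=|B_t-A_t|\le\beta$ for $t<T_o$. Hence
\[
\sum_mZ_{s_m}e_m\le\beta\Big(\sum_m|n_m|+|\Delta_a|\Big)\le2\beta^2.
\]
The limit follows as in Appendix~\ref{app:main}. \hfill\IEEEQED

\section{Proof of Proposition~\ref{prop:LD}}\label{app:LD}
Here $g_t=H_t$. Substituting $E=W_t-S_{w,t}+Q-F_d$ in \eqref{eq:JLD} gives, up to a constant independent of $\abf$,
\[
J_t^{\rm LD}(\abf)-J_t(\abf)=2H_tF_d+2[H_t]^+F_s .
\]
On $\Ac_t$, the right-hand side ranges within an interval of length $2|H_t|D_{\max}$. By Lemma~\ref{lem:H}, Algorithm LD therefore attains the minimum in \eqref{eq:rule} to within $2D_{\max}(VC'(\Gamma)+\Gamma)$. Add this amount to \eqref{eq:oneslot} and sum as before. \hfill\IEEEQED

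\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
In all three instances, take $\eta_c=\eta_d=R_{\max}=D_{\max}=1$. Set $S_t$, $P_{s,t}$, $U_{\max}$, $C_{\rm rc}$, $C_{\rm dc}$, $B_{\min}$ and $\Delta_a$ to zero. Then $\Gamma=G=1$ and $E=W_t+b(\abf)$. Choose $B_{\max}$ so that $V=V_{\max}$, and let $B_0=A_o$.

\emph{1) The control rule.} Let $W_t=1$, $P_{b,t}=1/2$ and $C(x)=x^2/2$. Then
\[
J_t^{\rm LD}(\abf)=\lambda_tE,\qquad\lambda_t\triangleq Z_t-H_t+V/2,
\]
with $E$ ranging over $[0,2]$. So Algorithm LD charges one unit if $\lambda_t<0$ and discharges one unit if $\lambda_t>0$. The closed-form solution in \cite[Proposition~1]{LD} gives the same actions.

We show by induction that $Z_t$ is an integer and $H_t=-V+V(1-1/V)^t$. This is true at $t=0$. If it is true at $t$, then $Z_t-H_t$ is a fraction with odd denominator. As $V$ is odd, $\lambda_t\ne0$, and so $b(\abf_t)=\pm1$. Since $-V<H_t\le0$, we have $\gamma_t=-H_t/V$. Thus $H_{t+1}=(1-1/V)H_t-1$, which completes the induction.

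The battery therefore moves at full rate in every slot, and $\overline{x_u}=1$. A discharge requires $\lambda_t>0$, hence $Z_t>-3V/2$. So $Z_t\ge-3V/2-1$ for all $t$, and
\[
u^*(V)=\frac12\Big(1+\frac{Z_{T_o}}{T_o}\Big)+\frac12\ge1-\frac{3V+2}{4T_o}.
\]
Leaving the battery idle costs $1/2$ in every frame, so $u_m^{\rm opt}\le1/2$. The left side of \eqref{eq:LD} is thus at least $\frac12-\frac{3V+2}{4T_o}$, while the right side is at most $T/V+V/T_o$. This proves part 1). For example, with $T=1$, $V=5$ and $T_o=288$, the left side exceeds $0.48$ and the right side is below $0.22$.

\emph{2) The benchmark.} Let $W_t=P_{b,t}=1$, $C\equiv0$ and $T_o=V=3T$. Then $B_0=V+2$, so the free policy serves the entire load from the battery at zero cost. For any controller, put $z=Z_{T_o}/V$. Its average cost is $1+z$, so \eqref{eq:LD} would give
\[
1+z\le\frac13+\frac1{2V^2}-\frac{z^2}2 .
\]
This is impossible, because $1+z+z^2/2\ge\frac12>\frac13+\frac1{18}$.

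\emph{3) The last term.} Let $V=T=1$, $T_o=2$, $P_{b,t}=1$, $W_0=1/4$, $W_1=0$ and $C(x)=\frac{16}7x^7$. In slot $0$, Algorithm~\ref{alg} takes $\gamma_0=0$ and discharges $1/4$, so $Z_1=H_1=-1/4$. In slot $1$, no discharge is possible and $J_1(\abf)=Q$, so the battery is idle. Since $C'(1/2)=1/4$, we get $\gamma_1=1/2$ and $H_2=1/4$. As $C'(\Gamma)=16$, the right side of \eqref{eq:LD} is at most $1-16/8=-1$. The balanced schedule is idle and has average cost $1/8$, while $u^*(V)\ge0$. The left side is therefore at least $-1/8$. \hfill\IEEEQED

\end{document}
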